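\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\gO}{\mathcal{O}}
\newcommand{\vx}{\bm{x}}
\newcommand{\vy}{\bm{y}}
\newcommand{\vm}{\bm{m}}
\newcommand{\vg}{\bm{g}}
\newcommand{\vq}{\bm{q}}
\newcommand{\vu}{\bm{u}}
\newcommand{\vze}{\bm{\zeta}}
\newcommand{\ud}{\underline{\delta}}
\newcommand{\od}{\overline{\delta}}
\newcommand{\og}{\overline{\gamma}}
\allowdisplaybreaks

\title{Subspace Optimization with Tight Convergence Guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
GoLore \cite{he} trains a large model inside random low-rank subspaces that are redrawn every $\tau$ steps. Its known rate for smooth non-convex stochastic problems is $\gO\big(L\Delta/(\delta^{5/2}T)+\sqrt{L\Delta\sigma^2/(\delta^{7/2}T)}\big)$, where $\delta$ is the ratio of the rank to the matrix size. For the same algorithm and assumptions, we prove the rate $\gO\big(\tau L\Delta/(\delta T)+\sqrt{L\Delta\sigma^2/(\delta^{2}T)}\big)$. For $\delta\le1/2$ it holds with every momentum coefficient and every period, and we show that it is tight whenever $\tau\ge2$. One of the two factors $1/\delta$ under the root is caused by noise that follows the reused subspace, and we give two conditions that remove it. The other is unavoidable: every randomized algorithm that reads low-rank projections of stochastic gradients, however it chooses them, has error $\Omega\big(\tau L\Delta/(\delta T)+\sqrt{L\Delta\sigma^2/(\delta T)}\big)$ in high dimension. This determines the minimax rate of subspace optimization in the rank, the period and the noise level of every layer.
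\end{abstract}

\section{Introduction}

Training a large language model with a stateful optimizer requires several buffers as large as the model. GaLore \cite{galore} shrinks them by replacing each $m\times n$ gradient $G$ with $P^\top G$, where $P$ holds $r\ll m$ leading singular vectors and is recomputed every $\tau$ steps. He, Li, Hu, Chen and Yuan \cite{he} showed that noise can make this rule fail. They repaired it by drawing $P$ uniformly at random and called the result GoLore. Their main theorem bounds its average squared gradient norm over $T$ steps by
\begin{equation}\label{eq:old}
\gO\left(\frac{L\Delta}{\ud^{5/2}T}+\sqrt{\frac{L\Delta\sigma^2}{\ud^{7/2}T}}\right).
\end{equation}
Here $L$ is the smoothness constant, $\Delta$ the initial gap, $\sigma^2$ the noise variance, and $\ud$ the smallest ratio $r/m$ among the layers. The method saves memory only when $\ud$ is small, so the exponents matter. At $\ud=1/16$, the factor $\ud^{-7/2}$ in the iteration count is already $16384$.

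\subsection{Fundamental open questions and main results}

Bound \eqref{eq:old} requires a momentum coefficient that vanishes with $T$ and a period that grows like $\sqrt T$, although both are constants in practice. It also comes without a lower bound.
\begin{center}
\textit{Q1. What is the true convergence rate of GoLore?}
\end{center}
We show that the exponent $7/2$ can be replaced by $2$, and by nothing smaller. One might expect the exponent $1$, since a random projection keeps a fraction $\delta$ of both the signal and the noise. However, once a subspace is used twice, the iterate contains a record of it. The noise may depend on the iterate, so it can move into that subspace.
\begin{center}
\textit{Q2. When can a subspace be reused without paying a second factor $1/\delta$?}
\end{center}
It suffices that the stochastic gradients be mean-square Lipschitz. Alternatively, with no further assumption, one can evaluate all gradients of a period at its first iterate. The stochastic term then agrees with that of random-subspace SGD, which draws a new subspace at every step. These methods all choose their subspaces blindly, which leads to the last question.
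\begin{center}
\textit{Q3. Can a better subspace rule or a better inner optimizer improve the rate further?}
\end{center}
In the worst case it cannot, even with unlimited memory and computation.

\paragraph{Contributions.} Table~\ref{tab} summarizes the results.
\begin{itemize}
\item We improve both terms of \eqref{eq:old} for unmodified GoLore, allowing constant momentum and a constant period (Theorem~\ref{thm:upper}). We prove a matching lower bound for every constant learning rate and momentum coefficient (Theorem~\ref{thm:tight}). This answers Q1.
\item We give two conditions under which the variance enters only through $\sum_\ell\sigma_\ell^2/\delta_\ell$, a sum over layers (Theorem~\ref{thm:fast}). This answers Q2.
\item We prove a matching lower bound for all randomized algorithms with adaptively chosen projections (Theorem~\ref{thm:lower}). To our knowledge, it is the first lower bound for non-convex low-rank gradient projection that is tight in the rank and the period. This answers Q3.
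\end{itemize}

\begin{table}[ht]
\centering
\caption{Rates of the form $a\,L\Delta/T+\sqrt{b\,L\Delta\sigma^2/T}$ for one layer with $\delta\le1/2$, under Assumptions~\ref{a1}--\ref{a3}.}\label{tab}
\medskip
\begin{tabular}{llccl}
\toprule
Algorithm & Period & $a$ & $b$ & Type of bound\\
\midrule
GoLore \cite{he} & grows like $\sqrt T$ & $\delta^{-5/2}$ & $\delta^{-7/2}$ & upper\\
Random-subspace SGD (see \cite{flynn}) & $\tau=1$ & $\delta^{-1}$ & $\delta^{-1}$ & upper\\
\midrule
GoLore (Thms.~\ref{thm:upper}, \ref{thm:tight}) & any $\tau\ge2$ & $\tau\delta^{-1}$ & $\delta^{-2}$ & upper and lower\\
Anchored GoLore (Thm.~\ref{thm:fast}) & any $\tau$ & $\tau\delta^{-1}$ & $\delta^{-1}$ & upper\\
Any $\tau$-lazy algorithm (Thm.~\ref{thm:lower}) & any $\tau$ & $\tau\delta^{-1}$ & $\delta^{-1}$ & lower\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related work}

\textbf{Random subspace methods.} Descent along a fresh random subspace at each step was analyzed by Kozak et al.\ \cite{kozak} for exact gradients, and by Flynn et al.\ \cite{flynn} and Omiya et al.\ \cite{omiya} for stochastic ones. It is SGD with an unbiased compressor, and its slowdown by $1/\delta$ is standard. We do not claim that upper bound as new. Methods that reuse a random subspace include \cite{he,rso,li}.

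\medskip\noindent\textbf{Memory-efficient training with more information.} LDAdam \cite{ldadam} and the residual-corrected methods of S.~Yang et al.\ \cite{smrc} keep low-rank optimizer states but use the entire gradient at every step. H.~Yang et al.\ \cite{omgd} traverse a finite data set together with a family of masks. Both settings provide more than a projection of a fresh sample, which is what we study.

\medskip\noindent\textbf{Lower bounds.} Our hard instance builds on the chain of Carmon et al.\ \cite{carmon} and on the Bernoulli noise and smoothed progress indicator of Arjevani et al.\ \cite{arjevani}. Both papers treat full gradients. Acharya et al.\ \cite{acharya} bound the value of adaptive gradient processing in convex problems. Huang et al.\ \cite{huang} treat non-convex problems with worst-case compressors and zero-respecting algorithms. Closest in spirit is the zeroth-order bound of Xia and Yuan \cite{xia}, which multiplies the length of a chain by the cost of learning one hidden direction. Their oracle returns function values. Ours returns an $r\times n$ matrix along directions chosen by the algorithm, and we also account for switching. Gates of the form ``inner product minus norm'', which we use, appear in Kornowski and Shamir \cite{ks}.

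\subsection{Challenges in theoretical analysis}

\textbf{Momentum is lost at each switch.} The proof of \eqref{eq:old} bounds the distance between the momentum and the gradient, which leaves an error proportional to the momentum coefficient. Virtual iterates avoid this error for ordinary momentum \cite{liu}. They are adapted to subspaces in \cite{smrc}, where the algorithm resets the momentum and corrects the iterate at each switch. We leave GoLore unchanged and shift its iterate, in the analysis only, by the \emph{expected} future displacement due to the current momentum. The loss at a switch then becomes a martingale difference.

\medskip\noindent\textbf{A projection reveals a useful direction.} In the usual chains, progress means reaching $\langle U,X\rangle\ge1$ for a hidden unit matrix $U$. A single projection suffices for this, by moving along $PP^\top U/\delta$. We therefore need a smooth chain, with no spurious stationary points, that advances only when $X$ makes a small angle with $U$.

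\section{Preliminaries and assumptions}

\textbf{Problem.} We minimize $f(\vx)=\E_\xi F(\vx;\xi)$, where $\vx$ collects matrices $X_\ell\in\R^{m_\ell\times n_\ell}$, $1\le\ell\le N_L$. After transposing, we may assume $m_\ell\le n_\ell$. Vectors and weight matrices carry the Euclidean (Frobenius) norm. Layer $\ell$ has rank $r_\ell$, and we put $\delta_\ell=r_\ell/m_\ell$, $\ud=\min_\ell\delta_\ell$ and $\od=\max_\ell\delta_\ell$. The assumptions are those of \cite{he}, with $L,\Delta,\sigma_\ell>0$.

\begin{assumption}[Lower boundedness]\label{a1}
$f(\vx^{(0)})-\inf f\le\Delta$.
\end{assumption}
\begin{assumption}[$L$-smoothness]\label{a2}
$\nabla f$ is $L$-Lipschitz.
\end{assumption}
\begin{assumption}[Stochastic gradient]\label{a3}
For all $\vx$ and $\ell$, $\E\nabla_\ell F(\vx;\xi)=\nabla_\ell f(\vx)$ and $\E\|\nabla_\ell F(\vx;\xi)-\nabla_\ell f(\vx)\|^2\le\sigma_\ell^2$.
\end{assumption}
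We write
\[
\sigma^2=\sum_\ell\sigma_\ell^2,\qquad \sigma_\star^2=\sum_\ell\frac{\sigma_\ell^2}{\delta_\ell}\le\frac{\sigma^2}{\ud}.
\]
The letter $c$ and the constants hidden in $\gO(\cdot)$ are positive and universal. Throughout, $T=K\tau$ with $K$ an integer. The upper bounds extend to all $T\ge\tau$ by rounding up.

\medskip\noindent\textbf{GoLore algorithm.} At the start of period $I_k=\{k\tau,\dots,k\tau+\tau-1\}$, each layer draws a fresh matrix $P_\ell$ uniformly among $m_\ell\times r_\ell$ matrices with orthonormal columns. Let $\Pi_k$ be the orthogonal projector $(X_\ell)_\ell\mapsto(P_\ell P_\ell^\top X_\ell)_\ell$. Starting from $\vm^{(-1)}=0$, step $t\in I_k$ draws a fresh sample $\xi^{(t)}$ and sets
\begin{equation}\label{eq:alg}
\vg^{(t)}=\nabla F(\vq^{(t)};\xi^{(t)}),\quad
\vm^{(t)}=\Pi_k\big((1-\beta)\vm^{(t-1)}+\beta\vg^{(t)}\big),\quad
X_\ell^{(t+1)}=X_\ell^{(t)}-\eta_\ell\,\vm_\ell^{(t)}.
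\end{equation}
Here $\beta\in(0,1]$, and only $P_\ell^\top\vm_\ell^{(t)}$ is stored. With $\vq^{(t)}=\vx^{(t)}$ and $\eta_\ell=\eta$, this is GoLore with momentum SGD and momentum projection, the algorithm of \eqref{eq:old}. Our upper bounds assume
\begin{equation}\label{eq:cond}
\od\,(1-\beta)^\tau\le1/2.
\end{equation}
This holds for all $\beta$ and $\tau$ when $\od\le1/2$. It also holds for all ranks when $\beta\tau\ge1$, so it covers every choice allowed in \cite{he}. The \emph{effective learning rate} of layer $\ell$ is
\begin{equation}\label{eq:gamma}
\gamma_\ell=\eta_\ell\,\frac{1-(1-\beta)^\tau}{1-\delta_\ell(1-\beta)^\tau}.
\end{equation}

\section{Tight convergence rate of GoLore}

\textbf{Insight behind the rate.} A step with effective rate $\gamma$ lowers $f$ by about $\gamma\delta\|\nabla f\|^2$, provided the gradient changes little within a period. This requires $\gamma L\tau\lesssim1$. Noise raises $f$ by at most about $L\gamma^2\sigma^2$ per step. Balancing the two suggests the following bound.

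\begin{theorem}[Convergence rate of GoLore]\label{thm:upper}
Let Assumptions~\ref{a1}--\ref{a3} and \eqref{eq:cond} hold. Run GoLore with the common learning rate
\[
\eta=\frac{1}{1-(1-\beta)^\tau}\min\left\{\frac1{800L\tau},\sqrt{\frac{\Delta}{L\sigma^2T}}\right\}.
\]
Then
\[
\frac1T\sum_{t=0}^{T-1}\E\|\nabla f(\vx^{(t)})\|^2=\gO\left(\frac{\tau L\Delta}{\ud T}+\sqrt{\frac{L\Delta\sigma^2}{\ud^2T}}\right).
\]
\end{theorem}

\noindent\textbf{Remark 1.} For a constant period, the exponents $(5/2,7/2)$ of \eqref{eq:old} become $(1,2)$. The first term is dominated by the second for all $\tau\le\sqrt{\sigma^2T/(L\Delta)}$. Even with the values of $\beta$ and $\tau$ prescribed in \cite{he}, where $\tau=\gO\big(\ud^{-1}+\ud^{-1/4}\sqrt{\sigma^2T/(L\Delta)}\big)$, the theorem gives the exponents $(2,5/2)$.

\medskip\noindent\textbf{Noise can follow the subspace.} Suppose the noise contains a multiple of the identity in a block of columns that is still zero. After one step, that block of the iterate is a multiple of $PP^\top$. The next noise can be a normalized copy of this block, and the projection then does not shrink it at all. This mechanism makes Theorem~\ref{thm:upper} tight.

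\begin{theorem}[Lower bound for GoLore]\label{thm:tight}
Consider one $m\times n$ layer with $\delta=r/m\le1/2$. Let $\tau\ge2$, $K\ge10^6/\delta$ and $n\ge\max\{(2T+1)m,10^5T^2\}$. For all $L,\Delta,\sigma,\eta>0$ and $\beta\in(0,1]$, there is a problem satisfying Assumptions~\ref{a1}--\ref{a3} on which GoLore has
\[
\frac1T\sum_{t=0}^{T-1}\E\|\nabla f(\vx^{(t)})\|^2\ge c\min\left\{L\Delta,\ \frac{\tau L\Delta}{\delta T}+\sqrt{\frac{L\Delta\sigma^2}{\delta^2T}}\right\}.
\]
\end{theorem}
The cap $L\Delta$ is necessary, because $\|\nabla f(\vx^{(0)})\|^2\le2L\Delta$.

\section{Conditions for GoLore to converge faster}

\textbf{Hiding the subspace from the noise.} We call \eqref{eq:alg} with $\vq^{(t)}=\vx^{(k\tau)}$ for $t\in I_k$ \emph{anchored GoLore}. It accumulates the updates of a period in an $r_\ell\times n_\ell$ buffer and merges them into the weights at the next switch. For $\tau=1$ it is GoLore, and for $\beta=1$ it is mini-batch random-subspace SGD.

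\medskip\noindent\textbf{Limiting how fast the noise can turn.} Anchoring is unnecessary under the following common assumption, which holds if every sample loss is $\bar L$-smooth.

\begin{assumption}[Mean-square smoothness]\label{a4}
$\E\|\nabla F(\vx;\xi)-\nabla F(\vy;\xi)\|^2\le\bar L^2\|\vx-\vy\|^2$ for all $\vx,\vy$.
\end{assumption}

\begin{theorem}[Faster rates]\label{thm:fast}
Let Assumptions~\ref{a1}--\ref{a3} and \eqref{eq:cond} hold. Choose $\eta_\ell$ through \eqref{eq:gamma} so that $\gamma_\ell=\gamma/\delta_\ell$, and put $\gamma_\star=\min\{\ud/(400L\tau),\sqrt{\Delta/(L\sigma_\star^2T)}\}$.
\begin{enumerate}
\item[(a)] Anchored GoLore with $\gamma=\gamma_\star$ satisfies
\[
\frac1T\sum_{t=0}^{T-1}\E\|\nabla f(\vx^{(t)})\|^2=\gO\left(\frac{\tau L\Delta}{\ud T}+\sqrt{\frac{L\Delta\sigma_\star^2}{T}}\right).
\]
\item[(b)] If Assumption~\ref{a4} also holds, GoLore with $\gamma=\min\{\gamma_\star,\ud/(20\bar L\sqrt\tau)\}$ satisfies the same bound with $\tau L$ replaced by $\tau L+\sqrt\tau\bar L$ in the first term.
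\end{enumerate}
\end{theorem}

\noindent\textbf{Remark 2.} If all $\delta_\ell$ are equal, all layers share one learning rate. Part (b) then lowers the exponent $7/2$ to $1$ for the original algorithm.

\section{Lower bounds for subspace optimization}

\textbf{Subspace algorithms.} Fix numbers $\delta_\ell\in(0,1]$. In round $t=0,\dots,T-1$, a \emph{subspace algorithm} chooses a point $\vq^{(t)}$ and matrices $P_\ell^{(t)}$ with $r_\ell^{(t)}\in\{0,\dots,m_\ell\}$ columns. These are arbitrary measurable functions of a random seed and of all earlier observations. A fresh sample $\xi^{(t)}$ is then drawn, and the algorithm observes
\[
F(\vq^{(t)};\xi^{(t)})\qquad\text{and}\qquad (P_\ell^{(t)})^\top\nabla_\ell F(\vq^{(t)};\xi^{(t)})\quad\text{for all }\ell.
\]
It must obey the budget $\sum_tr_\ell^{(t)}\le\delta_\ell m_\ell T$, and it may output any point $\hat\vx$. It is \emph{$\tau$-lazy} if, for each $\ell$, $r_\ell^{(t)}\le\delta_\ell m_\ell$ for all $t$ and $P_\ell^{(t)}$ changes fewer than $T/\tau$ times. The switching times may be adaptive. Both versions of GoLore, with a uniformly random iterate as output, are $\tau$-lazy.

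\medskip\noindent\textbf{Insight behind the lower bound.} We split the columns into $J$ blocks and hide a unit matrix $U_j$ in each. Block $j+1$ reveals its gradient only after block $j$ is nearly parallel to $U_j$. This requires projections that together span most of $\R^m$, hence about $1/\delta$ different subspaces. Noise makes each projection informative only with a small probability $p$. Each block therefore costs about $\max\{\tau,1/p\}/\delta$ rounds.

\begin{theorem}[Lower bound for all subspace algorithms]\label{thm:lower}
Suppose $m_\ell n_\ell\ge10^5T^2$ for all $\ell$. For every subspace algorithm, there is a problem satisfying Assumptions~\ref{a1}--\ref{a3} with $\vx^{(0)}=0$ such that
\[
\E\|\nabla f(\hat\vx)\|^2\ge c\min\left\{L\Delta,\ \frac{L\Delta}{\ud T}+\sqrt{\frac{L\Delta\sigma_\star^2}{T}}\right\}.
\]
If the algorithm is $\tau$-lazy and $\ud\le1/2$, the term $L\Delta/(\ud T)$ can be replaced by $\tau L\Delta/(\ud T)$.
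\end{theorem}

\noindent\textbf{Remark 3.} Theorem~\ref{thm:fast}(a) matches both statements, the first with $\tau=1$. In particular, for $\ud\le1/2$ and $\varepsilon\le cL\Delta$, the dimension-free complexity of reaching $\E\|\nabla f(\hat\vx)\|^2\le\varepsilon$ with a $\tau$-lazy algorithm is
\[
\Theta\left(\frac{\tau L\Delta}{\ud\,\varepsilon}+\frac{L\Delta}{\varepsilon^2}\sum_\ell\frac{\sigma_\ell^2}{\delta_\ell}\right).
\]

\noindent\textbf{Remark 4.} Fix the momentum memory $\sum_\ell r_\ell n_\ell$, and ignore rounding and the constraints $r_\ell\le m_\ell$. By Cauchy--Schwarz, the second term is then smallest when $r_\ell\propto\sigma_\ell\sqrt{m_\ell/n_\ell}$.

\section{Connections with other algorithms}

\textbf{Connection with GaLore.} A method that reads one full stochastic gradient per period to select its subspace is a subspace algorithm with ratios $\min\{1,\delta_\ell+1/\tau\}$. This covers singular-vector rules and importance sampling, with any inner optimizer, including Adam and Muon. When $\tau\ge1/\ud$, Theorem~\ref{thm:lower} shows that none of them improves the worst-case term $\sqrt{L\Delta\sigma_\star^2/T}$ by more than a constant.

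\medskip\noindent\textbf{Connection with residual correction.} The momentum method of \cite{smrc} attains the rate of full-space momentum SGD with low-rank states, by using the whole gradient at every step. By Theorem~\ref{thm:lower}, a rank-free guarantee for a layer requires reading a constant fraction of its gradient on average.

\section{Conclusion and Limitations}

We have determined the worst-case rate of GoLore and the minimax rate of subspace optimization, both up to universal constants. The constants are large and not optimized. The lower bounds need a dimension that grows with $T$, as is usual for dimension-free bounds. Theorem~\ref{thm:tight} concerns constant hyperparameters, and its instance depends on them. Theorem~\ref{thm:lower} uses each sample once, and we claim no optimality under Assumption~\ref{a4}. Our upper bounds do not cover Adam. We report no experiments, and adaptive subspaces may well help when gradients are nearly low-rank.

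\appendix
\section{Theoretical proofs}

\subsection{Notations and useful lemmas}

This subsection applies to both choices of $\vq^{(t)}$, under Assumptions~\ref{a1}--\ref{a3} and \eqref{eq:cond}. Put
\[
\theta=1-\beta,\qquad h_s=\sum_{i=0}^{s-1}\theta^i,\qquad \vze^{(t)}=\vg^{(t)}-\nabla f(\vq^{(t)}),\qquad\og=\max_\ell\gamma_\ell,
\]
with $\theta^0=1$. A \emph{layer scaling} multiplies each layer by a deterministic scalar. Layer scalings commute with each other and with $\Pi_k$. Let $\Gamma$ and $D$ be the layer scalings with entries $\gamma_\ell$ and $\delta_\ell$.

Rotational invariance gives $\E\Pi_k=D$. Hence $\E\|\Pi_k\bm v\|^2=\E\|D^{1/2}\bm v\|^2$ whenever $\bm v$ is independent of $\Pi_k$. For $t\in I_k$, the noise $\vze^{(t)}$ has mean zero given everything drawn before $\xi^{(t)}$, including $\Pi_k$. All second moments below are finite by induction, since $\nabla f$ grows at most linearly.

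Define
\[
\vu_k=\vm^{(k\tau-1)}/\beta,\qquad \vy_k=\vx^{(k\tau)}-\theta\,\Gamma D\vu_k.
\]
The pair $(\vu_k,\vy_k)$ is independent of $\Pi_k$, and $\vu_0=0$, $\vy_0=\vx^{(0)}$. With sums over $0\le k<K$ and $t\in I_k$, let
\begin{gather*}
A=\sum_{k,t}\E\|\Gamma^{1/2}\Pi_k\nabla f(\vq^{(t)})\|^2,\qquad
Q=\sum_{k,t}\E\|\Gamma\Pi_k\vze^{(t)}\|^2,\\
B=\tau\sum_k\E\|\Gamma^{1/2}\Pi_k\nabla f(\vy_k)\|^2=\tau\sum_k\E\|(\Gamma D)^{1/2}\nabla f(\vy_k)\|^2.
\end{gather*}

\begin{lemma}[Virtual iterates]\label{lm:virtual}
There are layer scalings $\Lambda_i$, $0\le i<\tau$, with entries in $[1-i/\tau,1]$, such that
\begin{equation}\label{eq:virtual}
\vy_{k+1}-\vy_k=-\theta\,\Gamma(\Pi_k-D)\vu_k-\sum_{i=0}^{\tau-1}\Lambda_i\Gamma\Pi_k\vg^{(k\tau+i)}.
\end{equation}
\end{lemma}
\begin{proof}
Fix a layer and drop its index. Let $w=h_\tau/(1-\delta\theta^\tau)$, so that $\gamma=\eta\beta w$. Unrolling \eqref{eq:alg} gives, for $0\le s\le\tau$,
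\begin{align}
\vu_{k+1}&=\theta^\tau\Pi_k\vu_k+\sum_{i<\tau}\theta^{\tau-1-i}\Pi_k\vg^{(k\tau+i)},\label{eq:u}\\
\vx^{(k\tau+s)}-\vx^{(k\tau)}&=-\gamma\Big(\theta\frac{h_s}{w}\Pi_k\vu_k+\sum_{i<s}\frac{h_{s-i}}{w}\Pi_k\vg^{(k\tau+i)}\Big).\label{eq:x}
\end{align}
Take $s=\tau$ and substitute into the definition of $\vy_{k+1}-\vy_k$. Since $h_\tau/w+\delta\theta^\tau=1$, we obtain \eqref{eq:virtual} with
\[
\Lambda_i=(1-\delta\theta^\tau)\frac{1-\theta^j}{1-\theta^\tau}+\delta\theta^j,\qquad j=\tau-i.
\]
This expression is affine in $\theta^j\in[\theta^\tau,1]$, with endpoint values $1$ and $\delta$, so it is at most $1$. It is at least $j/\tau$ because $(1-\theta^j)/(1-\theta^\tau)=h_j/h_\tau\ge j/\tau$ and $\theta^j\ge\theta^\tau$.
\end{proof}

\begin{lemma}[Displacement within a period]\label{lm:disp}
There are numbers $R_k$ such that
\[
\E\|\vy_{k+1}-\vy_k\|^2\le R_k,\qquad\E\|\vx^{(t)}-\vy_k\|^2\le R_k\quad(t\in I_k),
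\]
and $R:=\sum_{k<K}R_k\le40(\tau\og A+Q)$. In particular, $\E\|\vq^{(t)}-\vy_k\|^2\le R_k$ for $t\in I_k$.
\end{lemma}
\begin{proof}
Let $b_k=(\E\|\Gamma\vu_k\|^2)^{1/2}$ and
\[
e_k=2\sum_{t\in I_k}\big(\tau\,\E\|\Gamma\Pi_k\nabla f(\vq^{(t)})\|^2+\E\|\Gamma\Pi_k\vze^{(t)}\|^2\big).
\]
For layer scalings $C_t$ with entries in $[0,1]$, Cauchy--Schwarz and the orthogonality of martingale differences give
\begin{equation}\label{eq:e}
\E\Big\|\sum_{t\in I_k}C_t\Gamma\Pi_k\vg^{(t)}\Big\|^2\le e_k.
\end{equation}
By \eqref{eq:u}, \eqref{eq:e} and \eqref{eq:cond},
\[
b_{k+1}\le\theta^\tau\od^{1/2}b_k+\sqrt{e_k}\le2^{-1/2}b_k+\sqrt{e_k}.
\]
Since $b_0=0$, Minkowski's inequality yields $(\sum_{k<K}b_k^2)^{1/2}\le(2+\sqrt2)(\sum_{k<K}e_k)^{1/2}$.

By \eqref{eq:x}, in each layer
\[
\vx^{(k\tau+s)}-\vy_k=\theta\Big(\delta I-\frac{h_s}{w}\Pi_k\Big)\gamma\vu_k-\sum_{i<s}\frac{h_{s-i}}w\,\gamma\Pi_k\vg^{(k\tau+i)}.
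\]
All ratios $h_s/w$ lie in $[0,1]$. The operators $\delta I-(h_s/w)\Pi_k$ and $\Pi_k-D$ therefore have norm at most $1$. By \eqref{eq:e} and \eqref{eq:virtual}, both displacement bounds hold with $R_k=(b_k+\sqrt{e_k})^2$. Finally, $R\le(3+\sqrt2)^2\sum_ke_k\le40(\tau\og A+Q)$.
\end{proof}

\begin{lemma}[Descent lemma]\label{lm:descent}
If $\kappa:=\og L\tau\le1/400$, then
\begin{gather}
A\le2B+2\kappa LR,\qquad LR\le81\kappa B+41LQ,\label{eq:AR}\\
LR\le2\Delta+76LQ,\label{eq:R}\\
\sum_{t<T}\E\|(\Gamma D)^{1/2}\nabla f(\vx^{(t)})\|^2\le17(\Delta+20LQ).\label{eq:master}
\end{gather}
\end{lemma}
\begin{proof}
Comparing $\nabla f(\vq^{(t)})$ with $\nabla f(\vy_k)$ gives $A\le2B+2\og L^2\tau R$, which is the first part of \eqref{eq:AR}. Lemma~\ref{lm:disp} then gives $LR\le80\kappa B+80\kappa^2LR+40LQ$, which implies the second part.

Let $M_i=\Lambda_i\Gamma\Pi_k$. Then $0\preceq M_i\preceq\og I$ and $\sum_iM_i\succeq\frac\tau2\Gamma\Pi_k$. In \eqref{eq:virtual}, the term containing $\vu_k$ and the noise terms have mean zero given the history before period $k$. Smoothness therefore gives
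\[
\E f(\vy_{k+1})\le\E f(\vy_k)-\sum_{i<\tau}\E\langle\nabla f(\vy_k),M_i\nabla f(\vq^{(k\tau+i)})\rangle+\frac L2R_k.
\]
For $M\succeq0$ we have $\langle a,Mb\rangle\ge\frac12\langle a,Ma\rangle-\frac12\langle a-b,M(a-b)\rangle$. Apply this, sum over $k$, and use \eqref{eq:AR}:
\[
\frac B4\le\Delta+\frac{1+\kappa}2LR\le\Delta+\frac B8+21LQ.
\]
Thus $B\le8\Delta+168LQ$, and \eqref{eq:R} follows from \eqref{eq:AR}. Comparing $\nabla f(\vx^{(t)})$ with $\nabla f(\vy_k)$ bounds the left side of \eqref{eq:master} by $2B+2\kappa LR\le17\Delta+340LQ$.
\end{proof}

\subsection{Convergence of GoLore and anchored GoLore}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\gamma_0=\eta(1-\theta^\tau)$. By \eqref{eq:cond} and \eqref{eq:gamma}, $\gamma_0\le\gamma_\ell\le2\gamma_0$. Hence $\kappa\le1/400$ and $Q\le4\gamma_0^2\sigma^2T$. Inequality \eqref{eq:master} gives
\[
\frac1T\sum_{t<T}\E\|\nabla f(\vx^{(t)})\|^2\le\frac{17\Delta}{\ud\gamma_0T}+\frac{1360L\gamma_0\sigma^2}{\ud}.
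\]
Substituting the value of $\gamma_0$ proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fast}]
Here $\Gamma D=\gamma I$, $\og=\gamma/\ud$ and $\kappa\le1/400$.

In case (a), $\vze^{(t)}$ is a function of $\vx^{(k\tau)}$ and $\xi^{(t)}$, so it is independent of $\Pi_k$. Hence
\[
Q\le T\sum_\ell\gamma_\ell^2\delta_\ell\sigma_\ell^2=T\gamma^2\sigma_\star^2.
\]

In case (b), the vector $\tilde\vze^{(t)}=\nabla F(\vy_k;\xi^{(t)})-\nabla f(\vy_k)$ is independent of $\Pi_k$. Centering does not increase a second moment, so Assumption~\ref{a4} gives $\E\|\vze^{(t)}-\tilde\vze^{(t)}\|^2\le\bar L^2R_k$. Using $\og^2\bar L^2\tau\le1/400$ and \eqref{eq:R},
\[
LQ\le2LT\gamma^2\sigma_\star^2+2\og^2\bar L^2\tau\,LR\le2LT\gamma^2\sigma_\star^2+\frac{2\Delta+76LQ}{200}.
\]

In both cases $LQ\le4LT\gamma^2\sigma_\star^2+\Delta$. By \eqref{eq:master}, the average squared gradient norm is $\gO(\Delta/(\gamma T)+L\gamma\sigma_\star^2)$. Substituting $\gamma$ finishes the proof.
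\end{proof}

\subsection{Lower bound for GoLore}

From now on, $S:\R\to[0,1]$ is a fixed nondecreasing $C^\infty$ function that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Note that $S'$ vanishes outside $(0,1)$.

\begin{lemma}[Noise that follows the subspace]\label{lm:noise}
Fix $\lambda,\eta>0$, $\beta\in(0,1]$ and $n\ge(2T+1)m$. Let $f(X)=\frac\lambda2\|X\|^2$. There are an initial point with $f(X^{(0)})=\Delta$ and smooth sample losses satisfying Assumption~\ref{a3} such that, along GoLore,
\[
\|\Pi_k\vze^{(t)}\|^2\ge\sigma^2/4\qquad\text{for all }k<K\text{ and }t\in I_k\setminus\{k\tau\}.
\]
\end{lemma}
\begin{proof}
\emph{Construction.} Split the first $(2T+1)m$ columns of $X$ into $m\times m$ blocks $Y_0,Y_1,W_1,\dots,Y_T,W_T$. Initially $Y_0=\sqrt{2\Delta/(\lambda m)}\,I$, and all other entries are zero. Let $\omega=\min\{\sqrt{2\Delta/\lambda},\eta\beta\sigma\sqrt\delta/2\}$. For $0\le j<T$ define
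\begin{gather*}
v_j=\sum_{i>j}(\|Y_i\|^2+\|W_i\|^2),\qquad
\psi_j=S\Big(\frac{4\|Y_j\|^2}{\omega^2}-1\Big)\Big(1-S\Big(\frac{4v_j}{\omega^2}\Big)\Big),\\
\varphi_j=\frac{\operatorname{tr}Y_{j+1}}{\sqrt m}+\Big\langle\frac{Y_j}{\|Y_j\|},W_{j+1}\Big\rangle,\qquad
\phi=\sum_{j<T}\psi_j\,\epsilon\sin(\varphi_j/\epsilon).
\end{gather*}
Since $\psi_j$ vanishes near $Y_j=0$, each summand extends smoothly by zero. The $j$th summand and its gradient vanish outside $\Omega_j=\{\|Y_j\|^2>\omega^2/4>v_j\}$, and these sets are pairwise disjoint. On $\Omega_j$,
\[
\|\nabla\varphi_j\|^2\le2+\|W_{j+1}\|^2/\|Y_j\|^2\le3.
\]
Also, $\nabla\psi_j$ is bounded. Hence $\|\nabla\phi\|\le2$ everywhere for a small enough $\epsilon>0$. With $\xi$ a uniform sign, the losses $F(X;\xi)=f(X)+\xi\sigma\phi(X)/2$ satisfy Assumption~\ref{a3}.

\emph{Trajectory.} We show by induction that $\|Y_t^{(t)}\|\ge\omega$, and that all blocks of $X^{(t)}$ and $\vm^{(t-1)}$ with index above $t$ are zero. This holds at $t=0$. If it holds at $t<T$, then $\psi_t=1$ and $\varphi_t=0$ at $X^{(t)}$. The only nonzero blocks of $\nabla\phi(X^{(t)})$ are then $I/\sqrt m$ in position $Y_{t+1}$ and $Y_t^{(t)}/\|Y_t^{(t)}\|$ in position $W_{t+1}$. The projection acts on each block separately, so blocks with index above $t+1$ stay zero. If $P$ is the matrix used at step $t$, then
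\[
Y_{t+1}^{(t+1)}=-\frac{\eta\beta\sigma\xi^{(t)}}{2\sqrt m}PP^\top.
\]
This block has norm $\eta\beta\sigma\sqrt\delta/2\ge\omega$, which completes the induction.

If steps $t-1$ and $t$ use the same $P$, then $PP^\top Y_t^{(t)}=Y_t^{(t)}$. The $W_{t+1}$ block of $\vze^{(t)}$, which has norm $\sigma/2$, is then unchanged by the projection.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
Let $E_1=\tau L\Delta/(\delta T)$ and $E_2=\sqrt{L\Delta\sigma^2/(\delta^2T)}$. If $E_1\ge E_2$, the claim follows from the lazy part of Theorem~\ref{thm:lower}, which is proved independently below. Assume $E_2>E_1$.

Let $\gamma$ be the effective learning rate. Use Lemma~\ref{lm:noise} with $\lambda=\min\{L,10^{-6}/(\gamma\tau)\}$. Condition \eqref{eq:cond} holds since $\delta\le1/2$. Lemmas~\ref{lm:virtual}--\ref{lm:descent} apply with smoothness constant $\lambda$ and $\kappa=\gamma\lambda\tau\le10^{-6}$. Put
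\[
V=\lambda\gamma^2\sigma^2T,\qquad G=\frac1K\sum_{k<K}\E\|\nabla f(\vy_k)\|^2.
\]
Then $\lambda Q\le V$ and $B=\gamma\delta TG$. By \eqref{eq:AR}, $A\le3B+82\kappa V$.

\emph{Step 1: a reverse descent inequality.} Write \eqref{eq:virtual} as $\vy_{k+1}-\vy_k=-\bm d_k-\bm n_k$, where
\[
\bm d_k=\gamma\sum_i\Lambda_i\Pi_k\nabla f(\vx^{(k\tau+i)}),\qquad
\bm n_k=\gamma\theta(\Pi_k-\delta I)\vu_k+\gamma\sum_i\Lambda_i\Pi_k\vze^{(k\tau+i)}.
\]
The summands of $\bm n_k$ are orthogonal in $L^2$. Lemma~\ref{lm:noise} and $\tau\ge2$ give
\[
\E\|\bm n_k\|^2\ge\frac{\gamma^2\sigma^2}4\sum_{j=1}^{\tau-1}\frac{j^2}{\tau^2}\ge\frac{\gamma^2\sigma^2\tau}{32}.
\]
Since $f$ is quadratic and $\|\bm d+\bm n\|^2\ge\frac12\|\bm n\|^2-\|\bm d\|^2$,
\[
\E f(\vy_{k+1})-\E f(\vy_k)\ge-\E|\langle\nabla f(\vy_k),\bm d_k\rangle|-\frac\lambda2\E\|\bm d_k\|^2+\frac V{128K}.
\]
Over all $k<K$, the two subtracted terms total at most $(A+B)/2+\kappa A/2\le4B+82\kappa V$. Therefore
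\[
\E f(\vy_k)\ge\Delta-4B-82\kappa V+\frac{kV}{128K}.
\]
Average over $0\le k<K$. Using $f=\|\nabla f\|^2/(2\lambda)$ and $(K-1)/(2K)\ge1/4$, we obtain
\begin{equation}\label{eq:reverse}
G\Big(\frac1{2\lambda}+4\gamma\delta T\Big)\ge\Delta+\frac V{1000}.
\end{equation}

\emph{Step 2: a lower bound on $G$.} If $\lambda=L$, then $\Delta+V/1000\ge2\gamma\sqrt{L\Delta\sigma^2T/1000}$, and \eqref{eq:reverse} gives $G\ge c\min\{L\Delta,E_2\}$. Otherwise $\lambda=10^{-6}/(\gamma\tau)$, and $K\ge10^6/\delta$ gives $1/(2\lambda)\le\gamma\delta T$. Then
\[
G\ge\frac{V}{5000\gamma\delta T}=c\,\frac{\sigma^2}{\delta\tau}=c\,\frac{E_2^2}{E_1}\ge cE_2.
\]

\emph{Step 3: return to the iterates.} Lemma~\ref{lm:disp} gives
\[
\frac1T\sum_{t<T}\E\|\nabla f(\vx^{(t)})\|^2\ge\frac G2-\frac{\lambda^2R}K.
\]
By \eqref{eq:AR}, \eqref{eq:reverse} and $K\ge10^6$,
\[
\frac{\lambda^2R}K\le\frac\lambda K(81\kappa B+41V)\le G\Big(81\kappa^2+\frac{20500}K+164000\kappa\Big)\le\frac G4.
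\]
The average is thus at least $G/4$. Since $E_2\ge(E_1+E_2)/2$, the theorem follows.
\end{proof}

\subsection{Lower bound for all subspace algorithms}

We first treat one $m\times n$ layer. Fix an integer $1\le J\le n$ and $p\in(0,1]$. Split $X$ into blocks $Z_1,\dots,Z_J$ of $n_0=\lfloor n/J\rfloor$ columns each, and ignore any remaining columns. Given unit matrices $U_j\in\R^{m\times n_0}$, put
\[
\nu_j=\sqrt{1+\|Z_j\|^2},\qquad\rho_j=Z_j/\nu_j,\qquad z_j=\langle U_j,Z_j\rangle-0.9\,\nu_j,\qquad z_0=2.
\]
Let $\Phi(z)=\pi/2+\arctan z$, $\mu=10^{-6}$, and
\[
H_j=S(z_{j-1}-1)\Phi(z_j),\qquad s_j=\sum_{i=j}^JS(z_i)^2.
\]
For $\xi\sim\mathrm{Bernoulli}(p)$, define
\[
\bar f=\mu\sum_{j=1}^J\nu_j-\sum_{j=1}^JH_j,\qquad
\bar F(\cdot\,;\xi)=\bar f-\Big(\frac\xi p-1\Big)\sum_{j=1}^JH_j\,(1-S(s_j)).
\]
Then $\E\bar F=\bar f$ and $\E\nabla\bar F=\nabla\bar f$. By the chain rule,
\begin{equation}\label{eq:blockgrad}
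\nabla_{Z_j}\bar F=\mu\rho_j-c_j\,(U_j-0.9\rho_j),
\end{equation}
where the scalar $c_j$ depends only on $(z_1,\dots,z_J)$ and $\xi$.

\begin{lemma}[Properties of the chain]\label{lm:chain}
There are universal constants $L_0,C_0$ such that:
\begin{enumerate}
\item[(i)] $\bar f$ is $L_0$-smooth and $\bar f(0)-\inf\bar f\le\pi J$.
\item[(ii)] $\E\|\nabla\bar F-\nabla\bar f\|^2\le C_0(1-p)/p$ at every point.
\item[(iii)] If $z_J\le0$, then $\|\nabla\bar f\|\ge\mu/40$.
\item[(iv)] If $z_i\le0$ for all $i\ge j$, and if also $\xi=0$ or $z_{j-1}\le0$, then $c_j=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The gap bound follows from $0\le H_j\le\pi$ and from the fact that each $\nu_j$ is smallest at $0$. As a function of $z$, $H=\sum_jH_j$ has universally bounded partial derivatives. Its Hessian is tridiagonal with universally bounded entries. The Jacobian $\mathcal J$ of $X\mapsto(z_1,\dots,z_J)$ has orthogonal rows of norm at most $1.9$, and $0\preceq\nabla^2\nu_j\preceq I$. Thus
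\[
\nabla^2\bar f=-\mathcal J^\top(\nabla_z^2H)\mathcal J+\operatorname{blockdiag}\big((\mu+0.9\,\partial_jH)\nabla^2\nu_j\big)
\]
has universally bounded operator norm.

(ii) The gradient of $H_j(1-S(s_j))$ vanishes unless $z_{j-1}>1$ and $s_j<1$. At most one $j$ satisfies both conditions: if $j<j'$ and $z_{j'-1}>1$, then $s_j\ge1$. For that $j$,
\[
\|\nabla_zs_j\|^2\le4\|S'\|_\infty^2s_j\le4\|S'\|_\infty^2.
\]
So the gradient of $\sum_jH_j(1-S(s_j))$ is universally bounded. Finally, $\E(\xi/p-1)^2=(1-p)/p$.

(iii) Let $j\ge1$ be the first index with $z_j<2$. Then $S(z_{j-1}-1)=1$. Since $S'\ge0$ and $\Phi>0$,
\[
\nabla_{Z_j}\bar f=\mu\rho_j-a\,(U_j-0.9\rho_j),\qquad a=\partial_jH\ge\Phi'(z_j)>0.
\]
If $\nu_j\le60$, then $|z_j|\le114$, and the norm of this block is at least $0.1/(1+114^2)-\mu\ge\mu$. If $\nu_j>60$, note that
\[
\langle U_j-0.9\rho_j,U_j-\rho_j\rangle\ge(1-\|\rho_j\|)(1-0.9\|\rho_j\|)\ge0.
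\]
Hence
\[
\langle\nabla_{Z_j}\bar f,\rho_j-U_j\rangle\ge\mu\big(\|\rho_j\|^2-\langle U_j,\rho_j\rangle\big)=\mu\Big(0.1-\frac1{\nu_j^2}-\frac{z_j}{\nu_j}\Big)\ge\frac\mu{20}.
\]
Since $\|\rho_j-U_j\|\le2$, the claim follows.

(iv) Here $s_j=0$, $\partial_js_i=0$ for every $i$, and $S'(z_j-1)=0$. Therefore $c_j=(\xi/p)\,S(z_{j-1}-1)\,\Phi'(z_j)$, which vanishes in both cases.
\end{proof}

The next lemma is a standard consequence of rotational invariance.

\begin{lemma}[Adaptive linear measurements]\label{lm:measure}
Let $U$ be uniform on the unit sphere of $\R^d$, $d\ge2$. Let $v_1,v_2,\dots$ be a finite sequence in which each $v_i$ is a measurable function of $\langle v_1,U\rangle,\dots,\langle v_{i-1},U\rangle$ and of randomness independent of $U$. With probability at least $1-140/d$, every $\mathcal V=\operatorname{span}(v_1,\dots,v_i)$ of dimension at most $3d/4$ satisfies $\|\operatorname{Proj}_{\mathcal V}U\|\le0.9$.
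\end{lemma}
\begin{proof}
Condition on the independent randomness, and let $d'=\lfloor3d/4\rfloor$. Apply Gram--Schmidt and skip dependent vectors, whose answers are already determined. Then truncate or extend to exactly $d'$ orthonormal vectors $e_1,\dots,e_{d'}$, each a function of the earlier answers. Their span contains every $\mathcal V$ in the statement.

By induction, given the first $i$ answers, the component of $U$ orthogonal to $e_1,\dots,e_i$ is uniform on a sphere in their orthogonal complement. The conditional law of $\langle e_{i+1},U\rangle$ thus does not depend on how $e_{i+1}$ is chosen. Hence $\sum_{i\le d'}\langle e_i,U\rangle^2$ has the same law as for a fixed basis, namely $\mathrm{Beta}(d'/2,(d-d')/2)$. Its mean is at most $3/4$ and its variance at most $1/(2d)$. By Chebyshev's inequality, it exceeds $0.81$ with probability at most $1/(2d\cdot0.06^2)\le140/d$.
\end{proof}

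\begin{lemma}[Slow progress]\label{lm:progress}
Let $mn\ge10^5T^2$ and $J\le6T$, and let $U_1,\dots,U_J$ be independent uniform unit matrices. Run a subspace algorithm with ratio $\delta$ on $\bar F$. Suppose that either
\begin{enumerate}
\item[(a)] $J\ge6p\delta T$, or
\item[(b)] the algorithm is $\tau$-lazy, $\delta\le1/2$ and $J\ge6\delta K$.
\end{enumerate}
Then its output satisfies $z_J\le0$ with probability at least $1/2$.
\end{lemma}
\begin{proof}
Since $m\le n$, we have $n\ge316T\ge J$. The dimension of a block is $d=mn_0\ge mn/(2J)\ge8000T$. Regard the output as the point queried in round $T$.

\emph{Step 1: the interaction consists of linear measurements.} In round $t$, first measure $\langle U_j,Z_j^{(t)}\rangle$ for all $j$. Together with $\xi^{(t)}$, these numbers determine all $z_j^{(t)}$, the value of $\bar F$, and all $c_j^{(t)}$. Next, if $t<T$, measure $(P^{(t)})^\top U_j$ for each $j$ with $c_j^{(t)}\ne0$. By \eqref{eq:blockgrad}, the oracle's reply is determined by these measurements.

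For fixed $j$, treat the seed, the samples and the other $U_i$ as independent randomness, and apply Lemma~\ref{lm:measure} to $U_j$. Its conclusion holds for all $j$ on an event $\mathcal E$ of probability at least $1-140J/d\ge3/4$.

\emph{Step 2: advancing a block requires most of $\R^m$.} Suppose $\mathcal E$ holds and $z_i^{(t)}>0$. Let $\mathcal V$ be the span of the directions measured on $U_i$, up to and including the first measurement of round $t$. Then $Z_i^{(t)}\in\mathcal V$ and $\langle U_i,Z_i^{(t)}\rangle>0.9\|Z_i^{(t)}\|$, so $\dim\mathcal V>3d/4$. Let $\mathcal W\subseteq\R^m$ be the sum of the ranges of $P^{(t')}$ over rounds $t'<t$ with $c_i^{(t')}\ne0$. Then $\dim\mathcal V\le T+1+n_0\dim\mathcal W$. As $T+1\le d/12$, we get $\dim\mathcal W>2m/3$.

\emph{Step 3: the blocks use disjoint sets of rounds.} Suppose $\mathcal E$ holds and $z_J^{(T)}>0$. Set $t_0=0$, and let $t_j$ be the first round in which $\max_{i\ge j}z_i>0$. Then $t_0\le t_1\le\dots\le t_J\le T$. By Lemma~\ref{lm:chain}(iv), $c_i^{(t)}=0$ if $t<t_{i-1}$, and also if $t<t_i$ and $\xi^{(t)}=0$.

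In round $t_j$, some $i\ge j$ has $z_i>0$. Every earlier round with $c_i^{(t)}\ne0$ lies in $[t_{j-1},t_j)$ and has $\xi^{(t)}=1$. By Step 2,
\begin{equation}\label{eq:span}
\dim\sum_{t_{j-1}\le t<t_j,\ \xi^{(t)}=1}\operatorname{range}P^{(t)}>\frac{2m}3\qquad(j=1,\dots,J).
\end{equation}

\emph{Step 4: counting.} In case (a), \eqref{eq:span} implies $\sum_t\xi^{(t)}r^{(t)}>2mJ/3$. The rank $r^{(t)}$ is chosen before $\xi^{(t)}$ is drawn, so this sum has expectation at most $p\delta mT$. By Markov's inequality, it exceeds $2mJ/3$ with probability at most $3p\delta T/(2J)\le1/4$.

In case (b), the rounds split into at most $K$ stretches on which $P^{(t)}$ is constant. By \eqref{eq:span}, each of the $J$ disjoint intervals $[t_{j-1},t_j)$ meets more than $2/(3\delta)$ stretches. At most $K+J-1$ pairs of an interval and a stretch intersect. Thus
\[
K>J\Big(\frac2{3\delta}-1\Big)\ge\frac J{6\delta},
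\]
which contradicts $J\ge6\delta K$.

In both cases, $\mathbb P(z_J^{(T)}>0)\le\mathbb P(\mathcal E^c)+1/4\le1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{One layer.} Put $K_*=K$ if the algorithm is $\tau$-lazy and $\delta\le1/2$, and $K_*=T$ otherwise. With $C_1=C_0/(\pi L_0)$, choose
\[
J=\left\lceil\min\left\{6\delta K_*,\sqrt{\frac{6C_1L\Delta\delta T}{\sigma^2}}\right\}\right\rceil,\qquad
p=\min\left\{1,\frac{C_1L\Delta}{J\sigma^2}\right\},\qquad
\alpha^2=\frac{L_0\Delta}{\pi LJ}.
\]
Let $F(X;\xi)=(L\alpha^2/L_0)\bar F(X/\alpha;\xi)$. This scaling multiplies squared gradient norms by $L\Delta/(\pi L_0J)$. By Lemma~\ref{lm:chain}(i) and (ii), Assumptions~\ref{a1}--\ref{a3} hold for every choice of the $U_j$.

Clearly $J\le6T$. If $J\ge6\delta K_*$, one of the two conditions of Lemma~\ref{lm:progress} holds, since $p\le1$. Otherwise $J^2\ge6C_1L\Delta\delta T/\sigma^2$, which gives $J\ge6p\delta T$. Lemmas~\ref{lm:progress} and~\ref{lm:chain}(iii) now yield
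\begin{equation}\label{eq:one}
\E\|\nabla f(\hat X)\|^2\ge\frac12\Big(\frac\mu{40}\Big)^2\frac{L\Delta}{\pi L_0J}
\ge c\min\left\{L\Delta,\ \frac{L\Delta}{\delta K_*}+\sqrt{\frac{L\Delta\sigma^2}{\delta T}}\right\}.
\end{equation}
The expectation includes the $U_j$. The same random instance works for every algorithm in the class considered.

\emph{Several layers.} First place this instance in a layer with $\delta_\ell=\ud$, and let $F$ ignore the other layers. This gives the lower bound $c\min\{L\Delta,L\Delta/(\ud K_*)\}$.

Next let $\chi_\ell=\sigma_\ell^2/(\delta_\ell\sigma_\star^2)$, so that $\sum_\ell\chi_\ell=1$. Take $F=\sum_\ell F_\ell(X_\ell;\xi_\ell)$, where the $F_\ell$ are independent one-layer instances with independent samples, parameters $(L,\chi_\ell\Delta,\sigma_\ell)$, and $K_*=T$. This sum satisfies Assumptions~\ref{a1}--\ref{a3}. For layer $\ell$, the instances and samples of the other layers can be regarded as part of the algorithm's seed. So \eqref{eq:one} applies to each layer, and
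\[
\E\|\nabla f(\hat\vx)\|^2\ge c\sum_\ell\min\left\{\chi_\ell L\Delta,\sqrt{\frac{\chi_\ell L\Delta\sigma_\ell^2}{\delta_\ell T}}\right\}
=c\min\left\{L\Delta,\sqrt{\frac{L\Delta\sigma_\star^2}T}\right\}.
\]
The better of the two constructions gives the stated bound, with $c$ halved, on average over the hidden matrices. Some fixed choice of these matrices therefore attains it.
\end{proof}

\end{document}
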